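# A Compactness Proof of Global Convergence for an SQP Method in Contact-Implicit Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Contact-Implicit Trajectory Optimization (CITO) plans robot motions without a prescribed contact schedule, but it leads to programs for which the usual constraint qualifications fail. Pan, Wang and Zhu proved that a Sequential Quadratic Programming (SQP) method with adaptive timesteps nevertheless stops, from any initial guess, at an approximately feasible Fritz–John point, with bounds that are uniform in the stopping tolerance. We give a short, self-contained proof of their two main theorems, for smooth and for nonsmooth damping, with the algorithm unchanged. We first bound all states that the algorithm can reach, for all tolerances at once. Termination then follows from one first-order expansion at one accumulation point. The proof needs no quantitative conditioning estimates and no moduli of continuity, and it removes the hypothesis that the objective has a Lipschitz gradient.

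## 1. Introduction

A robot that walks or manipulates objects must decide when to make and break contact. CITO leaves this decision to a numerical optimizer by imposing the contact laws as constraints on the trajectory (Posa et al., 2014). These constraints include complementarity conditions, so standard convergence theory does not guarantee that a solver will even reach a feasible motion.

Pan, Wang and Zhu (2024), cited below as PWZ, obtained such a guarantee for constraint-rich dynamic systems (CRDS). They replace the constraints by clamped barriers and apply a line-search SQP method that halves a timestep whenever a conditioning check or an energy check fails. Their analysis follows the nesting of the solver's subroutines and carries constants from each level to the next. It passes through some twenty intermediate statements.

**Main Result:** We reprove Theorems 2 and 3 of PWZ, which appear here as Theorems 1 and 2. This includes finite termination, both stationarity certificates, and the uniform bounds. The proof uses four lemmas and one termination theorem, and it quotes no result of PWZ or of SQP theory. Table 1 lists the arguments that are replaced.

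| Task | PWZ | This paper |
|---|---|---|
| Controlling the Jacobian | Neumann series and block-norm estimates | Continuity of the inverse on a compact set |
| Step bound and descent | Comparison with a reference step, and a separate descent calculation | One inequality gives both |
| Bounding the iterates | For one run, and again uniformly in the tolerance | Once, for all runs |
| Line search | Two lemmas, using enlarged trial regions, moduli of continuity and a Lipschitz constant | One expansion at a single point |
| Termination | Separately for each nested routine | One accumulation point |
| Nonsmooth transfer | Blockwise adjoint matching and five auxiliary statements | One scalar identity and the triangle inequality |

*Table 1. The two proofs compared.*

Our contributions are:

(a) one boundedness lemma that serves both the termination proof and the uniform bounds;

(b) one termination argument for both phases of the solver, valid for any $C^1$ objective;

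(c) a direct derivation of the nonsmooth certificate.

The proof has three steps. The first is **Compactness**: testing the dynamics against the velocity shows that the sublevel sets of the residual are compact. The second is a **Bounded History**: the stopping tolerance affects which move the solver makes next, but not the definition of any move, so a bound on the reachable states is automatically uniform in it. The third is **Openness**: a trial step that passes the line search strictly at an accumulation point also passes it nearby, which rules out an infinite run.

PWZ also verify the hypotheses of their theorems for a particular articulated-body model and derive a per-vertex certificate for it. That application is a separate result, and we do not reprove it.

## 2. Related Work

### 2.1 Dynamic Systems and Contact Models

Set-valued contact laws and their implicit discretization go back to Moreau (1988) and Stewart and Trinkle (1996). The CRDS class, the barriers and clamps, the algorithm and the certificates used here are all due to PWZ. Our Lemmas 3 and 4 are their regularity and energy calculations, shortened to what the rest of the proof needs.

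### 2.2 Trajectory Optimization and CITO

Recent convergence results concern other solvers. Li et al. (2026) use an augmented Lagrangian and obtain stationarity of feasible accumulation points under a regularity condition. Xu and Shames (2026) analyze a filter method for explicit dynamics, assuming that its restoration phase succeeds. We know of no proof of the theorems of PWZ other than their own.

### 2.3 NLP Algorithms and Convergence Conditions

The optimization ideas we use are classical. Backtracking is due to Armijo (1966), and descent of the $\ell_1$ merit function along SQP steps to Han (1977). The safeguard on the constraint violation comes from Solodov (2009). Our termination proof follows the pattern of Polak (1969) and Zangwill (1969), in which locally uniform decrease excludes an accumulation point. The merit function is often made monotone by dividing it by the penalty weight, as in Auslender (2013), Bolte and Pauwels (2016) and PWZ. We use an additive version of that device.

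Three further ideas are kept from PWZ: the residual can grow only on a step that starts inside the working band; bounds pass from mesh to mesh by induction; and the dual vector should be normalized before its normals are replaced.

## 3. Problem Definition

A *mesh* is a finite nonempty set $\{t_1<\dots<t_N\}\subset(0,H]$. Put $t_0=0$ and $\delta_i=t_i-t_{i-1}$. Controls lie in a compact convex set $\mathcal D$, whose normal cone is $N_{\mathcal D}$. A trajectory is a point
$$z=(\Theta,\Upsilon)=\big((\theta_i)_{i=1}^N,(u_i)_{i=1}^N\big)\in Z:=\mathbb R^{nN}\times\mathcal D^N ,$$
with velocities $v_i=(\theta_i-\theta_{i-1})/\delta_i$. The startup data $\theta_0$, $v_0$ and $u_0\in\mathcal D$ are fixed. Unmarked norms are Euclidean or operator norms.

**Definition 1.** A *full-rank CRDS* is a system
$$\begin{gathered}
M\frac{v_i-v_{i-1}}{\delta_i}=-\nabla U(\theta_i)+g-\nabla_\theta W(\theta_i,u_i)-q_i+Dh^{\rm e}(\theta_i)^T\lambda_i^{\rm e}+Dh^{\rm in}(\theta_i)^T\lambda_i^{\rm in},\\
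h^{\rm e}(\theta_i)=0,\qquad 0\le\lambda_i^{\rm in}\perp h^{\rm in}(\theta_i)\ge0,\qquad q_i\in\partial_v\mathfrak D(\theta_{i-1},v_i,\lambda^{\rm in}_{i-1}),
\end{gathered}\tag{1}$$
in which:

(a) $g$ is a constant vector, and $M$ is a constant symmetric matrix with least eigenvalue $\lambda_M>0$;

(b) $h^{\rm e}$ and $h^{\rm in}$ are $C^2$;

(c) $W$ is $C^2$ near $\mathbb R^n\times\mathcal D$, and $\nabla_\theta W$ is bounded on $\mathbb R^n\times\mathcal D$;

(d) $U:\mathbb R^n\to[0,\infty]$ is continuous, and $C^2$ where it is finite;

(e) $\mathfrak D(x,\cdot,\lambda)$ is convex and minimized at $0$ whenever $h^{\rm in}(x)\ge0$ and $\lambda\ge0$.

The system is *smooth* if $\nabla_v\mathfrak D$ exists and is $C^1$.

The CITO problem is to minimize an objective $O(z)$ subject to (1). Two assumptions hold throughout.

**Assumption 1.** On every mesh, $O$ is $C^1$ near $Z$.

**Assumption 2.** $U(\theta_0)<\infty$, $h^{\rm e}(\theta_0)=0$ and $h^{\rm in}(\theta_0)>0$.

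### 3.1 Statement of Main Result

As in PWZ, the certificates are *force-parameterized*: the constraint forces are prescribed functions of the configuration. Formal statements are in Section 6.3.

> **Theorem 1 (informal).** For a smooth full-rank CRDS, the solver stops after finitely many steps, from any initial mesh and trajectory, at an approximately feasible Fritz–John (FJ) point with objective multiplier one. The trajectory, constraint forces, physics multipliers and penalty weight stay bounded as the stopping tolerance tends to zero.

> **Theorem 2 (informal).** For nonsmooth damping with a normal-compatible smoothing, the solver stops after finitely many steps at an approximately feasible homogeneous Clarke–FJ point. The same bounds hold for each fixed smoothing.

### 3.2 Proof Architecture and Paper Outline

Read backwards from the conclusion, the proof has three requirements.

(a) **The certificates need termination and inactive clamps.** The surrogate of Sections 4 and 5 then agrees with the penalized dynamics near the output.

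(b) **Termination needs an accumulation point.** Lemma 5 supplies one, and Lemma 6 shows that the step lengths cannot shrink to zero near it.

(c) **Boundedness needs compact sublevel sets and finitely many meshes.** Lemma 4 gives both, and it also shows that the clamps are inactive at the output.

The proofs are collected in Appendices A and B.

## 4. Penalization

Fix $\epsilon_{\rm FJ}\in(0,1)$. Let $V_s(x)=\max\{\epsilon_{\rm FJ}-x,0\}^4/x^5$ for $x>0$, and $V_s(x)=\infty$ otherwise. This function is continuous into $[0,\infty]$, and it is $C^3$ and nonincreasing on $(0,\infty)$. The penalty and the prescribed forces are
$$\begin{gathered}
V=\sum_j\big[V_s(\epsilon_{\rm FJ}-h^{{\rm e},j})+V_s(\epsilon_{\rm FJ}+h^{{\rm e},j})\big]+\sum_jV_s(h^{{\rm in},j}),\\
\lambda^{{\rm e},j}=V_s'(\epsilon_{\rm FJ}-h^{{\rm e},j})-V_s'(\epsilon_{\rm FJ}+h^{{\rm e},j}),\qquad
\lambda^{{\rm in},j}=-V_s'(h^{{\rm in},j}).
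\end{gathered}\tag{2}$$
Thus $\tilde U=U+V$ is continuous, $C^2$ where finite, and finite at $\theta_0$.

Wherever $V$ is finite, every argument of $V_s$ in (2) is positive. Since $V_s'$ vanishes on $[\epsilon_{\rm FJ},\infty)$, at such configurations we have, componentwise and for every $\hat\epsilon\ge\epsilon_{\rm FJ}$,
$$|h^{\rm e}|\le\hat\epsilon,\qquad h^{\rm in}\ge0,\qquad\lambda^{\rm in}\ge0,\qquad\lambda^{\rm in}(\hat\epsilon-h^{\rm in})\ge0.\tag{3}$$
The chain rule gives $\nabla V=-(Dh^{\rm e})^T\lambda^{\rm e}-(Dh^{\rm in})^T\lambda^{\rm in}$. With the forces (2), the force balance in (1) therefore reads $F_i^0+q_i=0$, where
$$F_i^0(z)=M\frac{v_i-v_{i-1}}{\delta_i}+\nabla\tilde U(\theta_i)-g+\nabla_\theta W(\theta_i,u_i).\tag{4}$$
The damping becomes $\mathfrak D^V(x,v)=\mathfrak D(x,v,\lambda^{\rm in}(x))$. The solver uses a substitute for its velocity gradient that is defined everywhere.

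**Definition 2.** A *smoothed damping force* is a $C^1$ map $G=\nabla_v\bar{\mathfrak D}$, where $\bar{\mathfrak D}:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is convex in $v$ and minimized at $v=0$.

We fix such a $G$. Its relation to $\mathfrak D^V$ matters only in Section 6.3. Until then we use only
$$v^TG(x,v)\ge0,\qquad D_vG(x,v)\succeq0.\tag{5}$$

## 5. Hamiltonian Upper Bound

Let $p(t)=35t^4-84t^5+70t^6-20t^7$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^3$ and nondecreasing. The clamp at level $L>0$ is
$$\mathcal M(x,L)=(1-p)\,x+2Lp\,\frac{x}{\|x\|},\qquad p=p(\|x\|/L-1),$$
with $\mathcal M(0,L)=0$ and, for scalars, $\mathcal M(\infty,L)=2L$. For levels $H^c,\theta^c>0$ put
$$\bar U(\theta)=\mathcal M\big(\tilde U(\mathcal M(\theta,\theta^c)),H^c\big),\qquad\bar W(\theta,u)=W(\mathcal M(\theta,\theta^c),u).\tag{6}$$
These agree with $\tilde U$ and $W$ for $\theta$ in the open set
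$$\Omega=\{\theta:\|\theta\|<\theta^c,\ \tilde U(\theta)<H^c\}.$$

**Lemma 3.** *The functions $\bar U\ge0$ and $\bar W$ are $C^2$. Their first two $\theta$-derivatives are bounded on $\mathbb R^n\times\mathcal D$. The bound on $\nabla_\theta\bar W$ can be chosen independently of the clamp levels.*

The constants are fixed in the following order. Take a clamp-independent bound $b\ge\|g\|+\|\nabla_\theta\bar W\|$ and a ceiling $\bar\epsilon>0$ for the stopping tolerance. With $\|v\|_M^2=v^TMv$, set
$$\mathcal B(t)=e^{6t/\lambda_M}\Big(\tfrac12\|v_0\|_M^2+\tilde U(\theta_0)+\tfrac t2(b^2+\bar\epsilon^2)\Big),$$
and choose
$$H^c>\mathcal B(H),\qquad\theta^c>\|\theta_0\|+H\sqrt{2\mathcal B(H)/\lambda_M}.\tag{7}$$
Then take positive bounds $L_U\ge\|\nabla^2\bar U\|$ and $L_W\ge\|\nabla^2_\theta\bar W\|$. For a solver parameter $L_\lambda>0$, put
$$\delta_c=\min\Big\{\sqrt{\lambda_M/(L_U+L_W+L_\lambda)},\ 1/L_U,\ \lambda_M/6\Big\}.$$
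These are the choices made by PWZ, and none depends on $G$.

The solver minimizes $O$ on $Z$ subject to $r=0$, where
$$r_i(z)=M\frac{v_i-v_{i-1}}{\delta_i}+\nabla\bar U(\theta_i)-g+\nabla_\theta\bar W(\theta_i,u_i)+G(\theta_{i-1},v_i).\tag{8}$$
The map $r$ is $C^1$ near $Z$, and $J=\partial r/\partial\Theta$ is block lower triangular. Write $E_i=\frac12\|v_i\|_M^2+\bar U(\theta_i)$. For a stopping tolerance $\epsilon>0$, the two checks at node $i$ are
$$\sigma_{\min}(J_{ii})\ge L_\lambda,\tag{9}$$
$$E_i\le e^{6\delta_i/\lambda_M}\Big(E_{i-1}+\tfrac{\delta_i}2(b^2+\epsilon^2)\Big).\tag{10}$$

**Lemma 4.** *On every mesh the following hold.*

*(a) The set $Z_R=\{z\in Z:\|r(z)\|_1\le R\}$ is compact for every $R$.*

*(b) If $\delta_i\le\delta_c$, then (9) holds at node $i$. If also $\|r_i\|\le\epsilon$, then so does (10).*

*(c) If $\epsilon\le\bar\epsilon$ and (10) holds at every node, then $E_i\le\mathcal B(t_i)$ and $\theta_i\in\Omega$ for $0\le i\le N$.*

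## 6. Global Convergence

### 6.1 Adaptive-Timestep SQP

The remaining parameters are a working band $\bar L>0$, a penalty margin $\bar\varrho>0$, a bound $L_B\ge1$, and $\alpha,\tau\in(0,1)$. The state consists of a mesh, a trajectory $z\in Z$ and a penalty weight $\varrho>0$.

Call $z$ *regular* if (9) holds at every node. Then $J$ is invertible. At a regular point the solver may choose any symmetric $B=\operatorname{diag}(B_\Theta,B_\Upsilon)$ with eigenvalues in $[1/L_B,L_B]$ and solve
$$\min_s\ \nabla O^Ts+\tfrac12s^TBs\quad\text{subject to}\quad r+Dr\,s=0,\quad z+s\in Z.\tag{11}$$
Eliminating $s_\Theta$ leaves a strongly convex quadratic on $\mathcal D^N-\Upsilon$, so (11) has a unique solution. It has physics multipliers $\mu=(\mu_i)$ and control multipliers $\zeta=(\zeta_i)$ with
$$\nabla O+Bs+Dr^T\mu+(0,\zeta)=0,\qquad\zeta_i\in N_{\mathcal D}(u_i+s_{u_i}).\tag{12}$$
Indeed, the $\Theta$-block of the equation defines $\mu$, and the $\Upsilon$-block then makes $-\zeta$ the gradient of the reduced quadratic.

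There are three moves.

- A **bisection** inserts the midpoint of an interval, with the averages of the configurations and controls at its ends.
- A **Newton move** uses $s=(-J^{-1}r,0)$, $\psi=\frac12\|r\|^2$ and $\Delta=\|r\|^2$.
- An **SQP move** uses the solution $s$ of (11). It replaces $\varrho$ by $\max\{\varrho,\max_i\|\mu_i\|+\bar\varrho\}$, and then uses $\psi=O+\varrho\|r\|_1$ and $\Delta=\|s\|^2/L_B+\bar\varrho\|r\|_1$.

The last two moves go to $z+\eta s$, where $\eta=\tau^\ell$ is the first backtracking trial with
$$\psi(z+\eta s)<\psi(z)-\alpha\eta\Delta.\tag{13}$$
An SQP move from a point with $\|r(z)\|_1>\bar L$ must also satisfy the safeguard $\|r(z+\eta s)\|_1\le\|r(z)\|_1$.

Writing out the subroutines of PWZ in place gives the following loop, which produces the same iterates.

> **Algorithm 1 (CITOSolve).** Start from any state.
> 1. While $z$ is regular and $\|r\|_1\ge\bar L$, make a Newton move.
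> 2. While $z$ is regular, solve (11). If $\|s\|<\epsilon/L_B$ and $\|r\|_1<\epsilon$, go to step 4. Otherwise make an SQP move.
> 3. Bisect the first interval that fails (9), and go to step 1.
> 4. If some interval fails (10), bisect the first such interval and go to step 1. Otherwise return $z$.

### 6.2 Convergence of CITOSolve

Fix the initial state and all data other than $\epsilon$. Let $\mathcal I^\star$ be the finite mesh obtained from the initial one by bisecting intervals longer than $\delta_c$ until none remains. Let $\delta_{\min}$ be the smaller of $\delta_c/2$ and the shortest initial timestep.

**Lemma 5 (Bounded history).** *Consider all runs of Algorithm 1, for all $\epsilon>0$ and all choices of $B$. Every visited mesh is a subset of $\mathcal I^\star$ and has timesteps at least $\delta_{\min}$. One constant bounds $z$, $s$, $\mu$ and $\varrho$ throughout all these runs.*

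**Lemma 6 (Open acceptance).** *Fix a mesh and one of the two line-search moves. Every triple $(z,s,\varrho)$ used by that move satisfies*
$$z,\ z+s\in Z,\qquad r+Dr\,s=0,\qquad\text{and, for an SQP move,}\quad\nabla O^Ts-\varrho\|r\|_1\le-\Delta.\tag{14}$$
*If any triple satisfies (14) and $\Delta>0$, then some fixed trial $\eta=\tau^\ell$ passes the line search at that triple and at all triples near it.*

**Theorem 7.** *For every $\epsilon>0$, Algorithm 1 is well defined and stops after finitely many moves. Its output satisfies (10) at every node, and there are $\mu$, $\zeta$ and $u_i'\in\mathcal D$ with*
$$\|r\|_1\le\epsilon,\qquad\|\nabla O+Dr^T\mu+(0,\zeta)\|\le\epsilon,\qquad\|u_i'-u_i\|\le\epsilon,\qquad\zeta_i\in N_{\mathcal D}(u_i').\tag{15}$$

### 6.3 Stationarity Transfer

From now on $0<\epsilon\le\bar\epsilon$ and $\hat\epsilon=\max\{\epsilon_{\rm FJ},\epsilon\}$.

#### Smooth Force-Parameterized Transfer

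**Definition 3.** For a smooth CRDS, let $F_i=F_i^0+\nabla_v\mathfrak D^V(\theta_{i-1},v_i)$. A trajectory $z\in Z$ is *$(\epsilon,\hat\epsilon)$-FJ stationary* if (3) holds at every node and (15) holds with $F$ in place of $r$.

**Theorem 1.** *Let the full-rank CRDS be smooth, let Assumptions 1 and 2 hold, and choose the clamps by (7). Suppose that $G(x,v)=\nabla_v\mathfrak D^V(x,v)$ whenever $V(x)\le H^c$. Start Algorithm 1 from any state.*

*(a) The algorithm stops after finitely many moves at an $(\epsilon,\hat\epsilon)$-FJ stationary trajectory.*

*(b) A constant independent of $\epsilon\in(0,\bar\epsilon]$ bounds all iterates, physics multipliers and penalty weights, as well as the forces $\lambda^{\rm e}(\theta_i)$ and $\lambda^{\rm in}(\theta_i)$ at the output.*

#### Nonsmooth Damping-Graph Transfer

Suppose that $\mathfrak D^V=\sum_{m\in\mathcal T}\mathfrak D^m$ is a finite sum of terms convex in $v$, and that $G=\sum_{m\in\mathcal T}G^m$ is a sum of smoothed damping forces. Let
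$$\mathcal G^m=\{(x,v,q):q\in\partial_v\mathfrak D^m(x,v)\},\qquad\bar\nu^m(x,v;\xi)=\big(DG^m(x,v)^T\xi,\,-\xi\big).$$
The vector $\bar\nu^m$ is normal to the graph of $G^m$ and is linear in $\xi$. Of the Clarke normal cone (Clarke, 1983) we use only that it is a cone.

**Definition 4.** The smoothing is *normal-compatible*, with errors $\epsilon_{\rm fri}$ and $\omega_N$, if the following holds for each timestep $\delta$ of the mesh. Whenever
$$V(x)\le H^c,\qquad\|\xi\|\le1,\qquad\xi^TD_vG(x,v)\xi\le|\mathcal T|\,\delta/\delta_{\min},$$
each $m$ admits a point $(x,v^m,q^m)\in\mathcal G^m$ and a Clarke normal $\nu^m$ to $\mathcal G^m$ at that point, with
$$\|v^m-v\|\le\epsilon_{\rm fri},\qquad\|q^m-G^m(x,v)\|\le\delta\epsilon_{\rm fri},\qquad\|\nu^m-\bar\nu^m(x,v;\xi)\|\le\omega_N.$$

This is the hypothesis of PWZ, who impose it on a family of smoothings with $\omega_N\to0$ as $\epsilon_{\rm fri}\to0$.

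Now treat the damping forces $q=(q_i^m)$ as variables, and put
$$\hat F_i(z,q)=F_i^0(z)+\sum_mq_i^m,\qquad Q(z,q)=\big((\theta_{i-1},v_i,q_i^m)\big)_{i,m}.$$
For a dual vector $y=(\mu_O,\mu,\zeta,\nu)$ with $\nu=(\nu_i^m)$, define
$$\mathcal Ay=\mu_O\nabla O+D\hat F^T\mu+(0,\zeta,0)+DQ^T\nu.\tag{16}$$
Derivatives are taken in $(\Theta,\Upsilon,q)$. The linear map $\mathcal A$ depends on $z$ but not on $q$.

**Definition 5.** A trajectory $z\in Z$ is *$(\tilde\epsilon,\hat\epsilon)$-Clarke–FJ stationary* if (3) holds at every node and there are controls $u_i'\in\mathcal D$, points $(\theta_{i-1},v_i^m,q_i^m)\in\mathcal G^m$ and a unit vector $y$ such that:

- $\mu_O\ge0$, $\zeta_i\in N_{\mathcal D}(u_i')$, and $\nu_i^m$ is a Clarke normal to $\mathcal G^m$ at $(\theta_{i-1},v_i^m,q_i^m)$;
- each of $\|\hat F(z,q)\|_1$, $\|\mathcal Ay\|$, $\|u_i'-u_i\|$ and $\|v_i^m-v_i\|$ is at most $\tilde\epsilon$.

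**Theorem 2.** *Consider a full-rank CRDS with a normal-compatible smoothing. Let Assumptions 1 and 2 hold, and choose the clamps by (7). Start Algorithm 1 from any state. Put $N^\star=|\mathcal T||\mathcal I^\star|$, and suppose that $\sqrt{N^\star}\,\omega_N\le\frac12$.*

*(a) The algorithm stops after finitely many moves at an $(\tilde\epsilon,\hat\epsilon)$-Clarke–FJ stationary trajectory, where*
$$\tilde\epsilon=\max\big\{2\epsilon+2C_N\sqrt{N^\star}\,\omega_N,\ \ \epsilon+C_FN^\star\epsilon_{\rm fri}\big\}.\tag{17}$$
*The numbers $N^\star$, $C_N=\sqrt{|\mathcal T|}\,(1+2/\delta_{\min})$ and $C_F=\max\{1,\sqrt n\,H\}$ do not depend on $\epsilon$ or $\epsilon_{\rm fri}$.*

*(b) For each fixed smoothing, the conclusion of Theorem 1(b) holds.*

**Remark (Correspondence with PWZ).** Their parts (a) follow by taking $\bar\epsilon=\epsilon$, and their parts (b) by taking $\bar\epsilon=\epsilon_{\rm FJ}$. Their certificates allow additional multipliers for the conditions (3), subject to sign and slackness conditions that zero satisfies. They also bound the control block of the stationarity residual separately from the other blocks. Definitions 3 and 5 set the additional multipliers to zero and bound the whole residual, so they imply the certificates of PWZ.

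## 7. Conclusion and Future Work

The convergence of CITOSolve rests on three properties of the surrogate: its residual is $C^1$, the residual has compact sublevel sets, and sufficiently short intervals pass both checks. Once the history is bounded, the rest of the argument is local.

The bound of Lemma 5 is not explicit, and, like PWZ, we obtain no iteration count. A complexity bound would require quantitative smoothness assumptions. The limitations of the original theorems also remain: the constraint forces are prescribed, and the bounds are not claimed to be uniform as $\epsilon_{\rm FJ}$ or $\epsilon_{\rm fri}$ tends to zero.

## Appendix A. Proofs for Hamiltonian Upper Bound

**Proof of Lemma 3.** The map $\mathcal M(\cdot,1)$ is $C^2$, takes values in the closed ball of radius $2$, and is homogeneous of degree zero outside that ball. Its first two derivatives are therefore bounded. Since $\mathcal M(x,L)=L\mathcal M(x/L,1)$, the same holds at every level, and the bound on the first derivative does not depend on $L$.

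The nonnegative function $\mathcal M(\tilde U(\cdot),H^c)$ is $C^2$ on the open set $\{\tilde U<\infty\}$ and constant on the open set $\{\tilde U>2H^c\}$, so it is $C^2$ everywhere. In (6), this function and $W$ are evaluated only on compact sets, so the chain rule gives the bounds. In particular $\|\nabla_\theta\bar W\|\le\sup\|D\mathcal M(\cdot,1)\|\cdot\sup\|\nabla_\theta W\|$. ∎

**Proof of Lemma 4.** Take the inner product of (8) with $\delta_iv_i$ and use (5):
$$v_i^TM(v_i-v_{i-1})+\delta_iv_i^T\nabla\bar U(\theta_i)\le\delta_i(b+\|r_i\|)\|v_i\|.\tag{18}$$

(a) On $Z_R$, (18) gives $\lambda_M\|v_i\|\le\|Mv_{i-1}\|+\delta_i(\sup\|\nabla\bar U\|+b+R)$. By induction the velocities are bounded, and hence so are the configurations. The set $Z_R$ is closed and $\mathcal D$ is compact.

(b) By (5) and the definition of $\delta_c$,
$$J_{ii}=M/\delta_i^2+\nabla^2\bar U+\nabla_\theta^2\bar W+D_vG/\delta_i\succeq(\lambda_M/\delta_i^2-L_U-L_W)I\succeq L_\lambda I.$$
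This is (9). By convexity of $\|\cdot\|_M^2$ and Taylor's theorem for $\bar U$, the left side of (18) is at least $E_i-E_{i-1}-\frac12L_U\delta_i^2\|v_i\|^2$. If $\|r_i\|\le\epsilon$, the right side is at most $\delta_i\|v_i\|^2+\frac{\delta_i}2(b^2+\epsilon^2)$. Since $L_U\delta_i\le1$ and $\|v_i\|^2\le2E_i/\lambda_M$, we get
$$(1-a)E_i\le E_{i-1}+\tfrac{\delta_i}2(b^2+\epsilon^2),\qquad a=3\delta_i/\lambda_M\le\tfrac12.$$
Now $(1-a)^{-1}\le1+2a\le e^{2a}$ gives (10).

(c) By (7), $\theta_0\in\Omega$, so $\bar U(\theta_0)=\tilde U(\theta_0)$. By (10), the quantity $e^{-6t_i/\lambda_M}E_i$ increases by at most $\frac{\delta_i}2(b^2+\bar\epsilon^2)$ at node $i$. Summing gives $E_i\le\mathcal B(t_i)$. Hence $\|v_i\|\le\sqrt{2\mathcal B(H)/\lambda_M}$ at every node, and so $\|\theta_i\|<\theta^c$. It follows that
$$\mathcal M(\tilde U(\theta_i),H^c)=\bar U(\theta_i)\le E_i<H^c.$$
The scalar clamp maps $[H^c,\infty]$ into $[H^c,2H^c]$, so $\tilde U(\theta_i)<H^c$. ∎

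## Appendix B. Proofs for Global Convergence

### B.1 Adaptive-Timestep SQP

Take the inner product of (12) with $s$. We have $Dr\,s=-r$, and $\zeta_i^Ts_{u_i}\ge0$ because $u_i\in\mathcal D$. Thus every solution of (11) satisfies
$$\nabla O^Ts+\|s\|^2/L_B\le\mu^Tr.\tag{19}$$

**Proof of Lemma 5.** All iterates lie in $Z$ by convexity. Check (10) is made only when $\|r\|_1<\epsilon$. By Lemma 4(b), only intervals longer than $\delta_c$ are therefore bisected. This proves the claims about meshes.

Fix a mesh and a number $R$. The regular points of $Z_R$ form a compact set, on which $J^{-1}$, $\nabla O$ and $r$ are continuous and hence bounded. There the $\Theta$-block of (12) gives $\|\mu\|\le C(1+\|s\|)$, and then (19) gives $\|s\|^2\le C'(1+\|s\|)$. So $s$ and $\mu$ are bounded on this set, uniformly in $B$. The Newton step is bounded there as well.

Suppose that the pairs $(z,\varrho)$ with which runs enter this mesh form a bounded set. Newton moves come first and decrease $\|r\|$, so the entry points and all Newton iterates lie in some $Z_{R_1}$. An SQP move either does not increase $\|r\|_1$ or starts at a regular point of $Z_{\bar L}$. In the second case its step is bounded, so it ends in a fixed bounded subset of $Z$, and hence in some $Z_{R_2}$. All iterates on this mesh thus lie in $Z_{\max\{R_1,R_2\}}$. This bounds $z$, $s$ and $\mu$. It also bounds $\varrho$, which is the running maximum of its entry value and the numbers $\|\mu_i\|+\bar\varrho$.

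The initial mesh is entered at a single state. Every other mesh is entered, through an affine map, from one of finitely many meshes with one node fewer. Induction on the number of nodes, which is at most $|\mathcal I^\star|$, completes the proof. ∎

**Proof of Lemma 6.** The first two conditions in (14) hold by construction. The third follows from (19), because $\mu^Tr\le(\varrho-\bar\varrho)\|r\|_1$ after the penalty update.

Now let a triple satisfy (14) with $\Delta>0$. As $\eta\downarrow0$,
$$r(z+\eta s)=(1-\eta)r(z)+o(\eta).$$
For either move this gives $\psi(z+\eta s)\le\psi(z)-\eta\Delta+o(\eta)$. Every sufficiently small $\eta=\tau^\ell$ therefore satisfies both (13) and
$$\|r(z+\eta s)\|_1<\max\{\|r(z)\|_1,\bar L\},$$
which implies the safeguard. Fix one such $\eta$. Both inequalities are strict and their sides are continuous in $(z,s,\varrho)$, so they persist nearby. ∎

**Proof of Theorem 7.** A Newton move is made only if $\|r\|_1\ge\bar L$, and an SQP move only if the stopping test fails. Every such move therefore has
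$$\Delta\ge\Delta_0:=\min\big\{\bar L^2/(n|\mathcal I^\star|),\ \epsilon^2/L_B^3,\ \bar\varrho\epsilon\big\}>0.$$
By Lemma 6, every line search ends.

Suppose that a run is infinite. By Lemma 5 its mesh is eventually constant, so its moves are eventually all Newton moves or all SQP moves. Let $(z^k,s^k,\varrho^k)$ be the triples used by these moves, let $\eta^k$ be their step lengths, and let $R$ bound $\|r(z^k)\|_1$. In the two cases put, respectively,
$$P_k=\tfrac12\|r(z^k)\|^2,\qquad P_k=O(z^k)+\varrho^k\big(\|r(z^k)\|_1-R\big).$$
Raising $\varrho$ cannot raise the second expression, so (13) gives $P_{k+1}\le P_k-\alpha\eta^k\Delta_0$ in both cases. The sequence $P_k$ is bounded by Lemma 5, and hence $\eta^k\to0$.

By Lemma 5 the triples have an accumulation point. It satisfies (14) and $\Delta\ge\Delta_0$, since these conditions are closed. Lemma 6 then gives an $\ell$ with $\eta^k\ge\tau^\ell$ for infinitely many $k$, a contradiction.

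The algorithm thus returns in step 4, where (10) holds at every node, $\|r\|_1<\epsilon$ and $\|s\|<\epsilon/L_B$. Then $\|Bs\|\le\epsilon$, and (12) gives (15) with $u_i'=u_i+s_{u_i}$. ∎

### B.2 Stationarity Transfer

The following observations apply to both theorems. By Theorem 7 and Lemma 4(c), the algorithm returns a trajectory $z$ that satisfies (15) and has $\theta_0,\dots,\theta_N\in\Omega$. Since $V\le\tilde U<H^c$ on $\Omega$, condition (3) holds at every node. Since $\Omega$ is open, (4) and (8) give
$$r_i=F_i^0+G(\theta_{i-1},v_i)\quad\text{on a neighborhood of }z.\tag{20}$$
The force maps (2) are continuous on the compact set $\{\|\theta\|\le\theta^c,\ \tilde U\le H^c\}$, which does not depend on $\epsilon$. Together with Lemma 5, this proves part (b) of both theorems.

**Proof of Theorem 1(a).** By (20) and the hypothesis on $G$, we have $r=F$ near $z$. So (15) is the required certificate. ∎

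**Proof of Theorem 2(a).** Take $\mu$, $\zeta$ and $u_i'$ from (15). By (20), near $z$ and for every $q$,
$$\mu^Tr=\mu^T\hat F+\sum_{i,m}\mu_i^T\big(G^m(\theta_{i-1},v_i)-q_i^m\big).$$
The $(i,m)$ summand is a function of the $(i,m)$ block of $Q$, with gradient $\bar\nu_i^m=\bar\nu^m(\theta_{i-1},v_i;\mu_i)$. Differentiating gives
$$(Dr^T\mu,0)=D\hat F^T\mu+DQ^T\bar\nu.$$
By (15) and (16), the vector $y^0=(1,\mu,\zeta,\bar\nu)$ therefore satisfies $\|\mathcal Ay^0\|\le\epsilon$. Since $\|y^0\|\ge1$, so does the unit vector $y^1=y^0/\|y^0\|$.

Put $\xi_i=\mu_i/\|y^0\|$. Both $\xi_i$ and $D_vG^m(\theta_{i-1},v_i)^T\xi_i$ are blocks of $y^1$, so they have norm at most one. Hence
$$\xi_i^TD_vG(\theta_{i-1},v_i)\xi_i\le|\mathcal T|\le|\mathcal T|\,\delta_i/\delta_{\min}.$$
Definition 4 now supplies points $(\theta_{i-1},v_i^m,q_i^m)\in\mathcal G^m$ and Clarke normals $\nu_i^m$ at them. Let $y^2$ be $y^1$ with its normal blocks replaced by the $\nu_i^m$. There are at most $N^\star$ such blocks, so
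$$\|y^2-y^1\|\le\sqrt{N^\star}\,\omega_N\le\tfrac12.$$

The definition of $Q$ gives $\|DQ\|^2\le|\mathcal T|(1+4/\delta_{\min}^2)\le C_N^2$. Thus $\|\mathcal Ay^2\|\le\epsilon+C_N\sqrt{N^\star}\,\omega_N$, while $\|y^2\|\ge\frac12$. The unit vector $y=y^2/\|y^2\|$ consequently satisfies $\|\mathcal Ay\|\le\tilde\epsilon$. It meets the sign and cone conditions, because positive scaling preserves them.

Finally, $\|u_i'-u_i\|\le\epsilon\le\tilde\epsilon$ and $\|v_i^m-v_i\|\le\epsilon_{\rm fri}\le\tilde\epsilon$. By (20) and $\delta_i\le H$,
$$\|\hat F(z,q)\|_1\le\|r\|_1+\sum_{i,m}\|q_i^m-G^m(\theta_{i-1},v_i)\|_1\le\epsilon+N^\star\sqrt n\,H\epsilon_{\rm fri}\le\tilde\epsilon.$$
All conditions of Definition 5 hold. ∎
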